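\documentclass[11pt]{article}
\usepackage{natbib,amssymb,amsmath,amsthm,fullpage,hyperref}

\newcommand{\Exp}[1]{\mathrm{E}[\,#1\,]}
\newcommand{\ExpY}[1]{\mathrm{E}_Y[\,#1\,]}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{A short proof of asymptotic optimality for\\ adaptive multigroup confidence intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A confidence interval for one of several normal means can borrow information from the other groups without giving up exact coverage. Yu and Hoff constructed such intervals and showed that their expected width approaches that of an oracle as the number of groups grows. Their proof follows the endpoints of the interval, which are defined only implicitly, through a uniform convergence argument.

In this article we give a proof that makes no use of the endpoints. The interval is the set on which an explicit increasing function lies between $\alpha$ and $1$. Exact coverage can be read off from this description, and convergence of the expected width follows from pointwise convergence of the function. Under the original hypotheses we obtain almost sure convergence of the expected width given the auxiliary estimates, which is what the original argument establishes. The same inequality gives convergence of the unconditional risk when the estimate of the across-group mean converges in mean, as the maximum likelihood and moment estimates do. An example shows that the unconditional statement is false if this condition is omitted.
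\end{abstract}

\section{Introduction}

Suppose that independent normal samples are taken from $p$ groups having means $\theta_1,\ldots,\theta_p$ and a common unknown variance, and that an interval $C^j$ is to be reported for each mean. It is natural to ask two things of these intervals. Each should be valid whatever the means are, so that
\begin{equation}
\Pr(\theta_j\in C^j\mid\bs\theta)=1-\alpha
\quad\text{for all }\bs\theta\in\mathbb R^p\text{ and all }j.
\label{eqn:cover}
\end{equation}
They should also take advantage of any similarity among the groups. If the means are a sample from a $N(\mu,\tau^2)$ population, we would like
\begin{equation}
\frac1p\sum_{j=1}^p\Exp{|C^j|}\rightarrow R^*\quad\text{as }p\rightarrow\infty,
\label{eqn:opt}
\end{equation}
where $|\cdot|$ is Lebesgue measure and $R^*$ is the smallest expected width available, subject to (\ref{eqn:cover}), to an oracle who knows $\mu$, $\tau^2$ and the sampling variance.

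The oracle's interval was found by \citet{pratt63}. \citet{yu16} replaced its unknown parameters by estimates from other groups, and its normal quantiles by $t$-quantiles, to obtain an empirical ``frequentist, assisted by Bayes'' (FAB) interval. Their main result, Proposition 3.1 of the 2016 preprint, is that this interval has exact coverage and an expected width that converges to the oracle's. To prove it, they characterize the endpoints as roots of two nonlinear equations. They use joint continuity of these roots in the parameters, monotonicity of $t$-quantiles in the degrees of freedom and Dini's theorem to get uniform convergence on compact sets. A four-case analysis of the roots then supplies a dominating function.

The idea of the proof given here is to leave the equations unsolved. Adding $\alpha$ times the function that allocates the type I error to the usual uniform pivot gives an increasing function $H$, and the FAB interval is $\{x:\alpha<H(x)<1\}$. Its width is the integral of the indicator of this set, so limits can be taken one $x$ at a time. For a fixed $x$, the value $H(x)$ is an explicit expression in the estimates, and its convergence is immediate. The resulting argument takes about a page, including its one lemma.

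Several of the ingredients come from earlier work. \citet{puza06} constructed confidence sets from tail areas that vary with the parameter, and our description of the interval is a rearrangement of that construction. Obtaining coverage by conditioning on independent estimates is the idea of \citet{yu16}, and the enclosing interval in our Lemma \ref{lem:level} is a set version of their width bound. \citet{hoff19} give a corresponding limit theorem for regression coefficients, with the prior mean fixed at zero and variance estimates that converge in probability. \citet{woody18} prove consistency of a nonparametric estimate of the optimal error allocation, and \citet{cortinovis24} study the size of FAB regions under general fixed priors. Our contribution is the shorter route to the limit, together with an account of when the limit holds unconditionally.

Section 2 defines the FAB intervals and rewrites them as level sets. Section 3 states the main result and deduces (\ref{eqn:cover}) and (\ref{eqn:opt}). Section 4 gives an example in which the conditional and unconditional risks behave differently, and Section 5 compares the two proofs. The appendix proves all of the results, including the optimality of the oracle.

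\section{FAB intervals as level sets}

Fix $\alpha\in(0,1)$. We write $\Phi$ for the standard normal distribution function, $z_\gamma$ for $\Phi^{-1}(\gamma)$, and $F_q$ for the distribution function of the $t_q$ distribution. Quantiles at $0$ and $1$ are $-\infty$ and $\infty$.

\subsection{The $w$-function and the oracle interval}

The function $g(w)=\Phi^{-1}(\alpha w)-\Phi^{-1}(\alpha(1-w))$ is a continuous increasing bijection from $[0,1]$ to $[-\infty,\infty]$, with $g(1/2)=0$. For $\psi=(\mu,\tau^2,\sigma^2)$ in $\Psi=\mathbb R\times[0,\infty)\times(0,\infty)$, let
\[
w_\psi(x)=g^{-1}\bigl(2\sigma(x-\mu)/\tau^2\bigr).
\]
We allow $\tau^2=0$ because the usual estimates of $\tau^2$ can vanish. In that case $w_\psi(x)$ is $0$, $1/2$ or $1$ according as $x$ is below, at or above $\mu$, as in \citet{hoff19}. Two properties are evident from the formula:
\begin{itemize}
\item[(W1)] $w_\psi$ is nondecreasing and $w_\psi(\mu)=1/2$;
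\item[(W2)] if $\psi_k\rightarrow\psi$ in $\Psi$, then $w_{\psi_k}(x)\rightarrow w_\psi(x)$ for each $x\neq\mu$.
\end{itemize}
For $F=\Phi$ or $F=F_q$, an observation $y$ and a scale $s>0$, the FAB region is
\begin{equation}
C(F,y,s,\psi)=\bigl\{x:\ y+sF^{-1}\bigl(\alpha(1-w_\psi(x))\bigr)<x<y+sF^{-1}\bigl(1-\alpha w_\psi(x)\bigr)\bigr\}.
\label{eqn:fab}
\end{equation}
The oracle observes $Y\sim N(\theta,\sigma^2)$ and reports $C=C(\Phi,Y,\sigma,\psi)$. The following form of the result of \citet{pratt63} explains why this is the right benchmark. It plays no part in the convergence proof.

\begin{proposition}
Let $\theta\sim N(\mu,\tau^2)$ and $Y\mid\theta\sim N(\theta,\sigma^2)$, and let $U$ be additional data independent of $(\theta,Y)$. If $D=D(Y,U)$ is a jointly measurable confidence region having coverage at least $1-\alpha$ at every $\theta\in\mathbb R$, then $\Exp{|D|}\geq\Exp{|C|}$.
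\label{prop:oracle}
\end{proposition}

\subsection{A shifted pivot}

Applying $F$ to the standardized inequalities in (\ref{eqn:fab}) leaves the same term $-\alpha w_\psi(x)$ at both ends. Moving it to the middle gives the representation on which our proof rests.

\begin{lemma}
The function
\[
H(x)=F\Bigl(\frac{x-y}{s}\Bigr)+\alpha\,w_\psi(x)
\]
is strictly increasing, and
\begin{equation}
C(F,y,s,\psi)=\{x:\alpha<H(x)<1\}.
\label{eqn:level}
\end{equation}
This set is an interval, and lies in the convex hull $J$ of the three points $\mu$ and $y\pm sF^{-1}(1-\alpha/2)$.
\label{lem:level}
\end{lemma}

When $\tau^2>0$, the function $H/(1+\alpha)$ is a mixture of two continuous distribution functions, one centered at the observation and the other at the prior mean. The FAB interval is then just the open equal-tailed interval of this mixture, with probability $\alpha/(1+\alpha)$ in each tail.

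\section{Asymptotic risk of empirical FAB intervals}

\subsection{Convergence for a single mean}

Let $Y\mid\theta\sim N(\theta,\sigma^2)$, where $\theta$ is either fixed or random with $\Exp{|\theta|}<\infty$. For each $q$ let $qS^2/\sigma^2\sim\chi^2_q$, let $\hat\psi=(\hat\mu,\hat\tau^2,\hat\sigma^2)$ take values in $\Psi$, and suppose that $(\theta,Y)$, $S^2$ and $\hat\psi$ are independent. The empirical and oracle intervals are
\[
\hat C=C(F_q,Y,S,\hat\psi)\qquad\text{and}\qquad C=C(\Phi,Y,\sigma,\psi).
\]
This is the setting of \citet{yu16} with the sample size absorbed into the notation: our $Y$, $\sigma^2$ and $S^2$ are their $\bar Y$, $\sigma^2/n$ and $S^2/n$.

There are two expected widths to consider. We write $\ExpY{|\hat C|}$ for the average over $Y$ with $S$ and $\hat\psi$ held fixed, and $\Exp{|\hat C|}$ for the average over everything. Both include the average over $\theta$ if $\theta$ is random.

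\begin{proposition}[Main result]
For every $q$,
\begin{enumerate}
\item $\hat C$ is an interval, and $\Pr(\theta\in\hat C\mid\theta)=1-\alpha$ for every $\theta$.
\end{enumerate}
If $\hat\psi\rightarrow\psi$ almost surely as $q\rightarrow\infty$, then
\begin{enumerate}
\setcounter{enumi}{1}
\item $\ExpY{|\hat C|}\rightarrow\Exp{|C|}<\infty$ almost surely;
\item $\bigl|\,\Exp{|\hat C|}-\Exp{|C|}\,\bigr|\leq\Exp{|\hat\mu-\mu|}+o(1)$, and so $\Exp{|\hat C|}\rightarrow\Exp{|C|}$ whenever $\Exp{|\hat\mu-\mu|}\rightarrow0$.
\end{enumerate}
If $\hat\psi\rightarrow\psi$ only in probability, then item 2 holds in probability and item 3 is unchanged.
\label{prop:main}
\end{proposition}

Yu and Hoff assume almost sure convergence of $\hat\psi$, and their statement does not distinguish the two expectations. Their proof integrates over $\bar Y$, with a dominating function that is valid beyond an index depending on the sample path of $(S,\hat\psi)$. What it yields is therefore items 1 and 2, which we prove under the same hypotheses. The unconditional reading is the one needed for (\ref{eqn:opt}), and it is supplied by item 3. We show in Section 4 that this reading is false under almost sure convergence alone. No moment condition on $\hat\tau^2$ or $\hat\sigma^2$ is needed for either reading.

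\subsection{Optimality for homoscedastic groups}

Now let $Y_{1,j},\ldots,Y_{n,j}\sim$ i.i.d.\ $N(\theta_j,\sigma_0^2)$, independently for $j=1,\ldots,p$, where $n\geq2$ is fixed. Put $\sigma^2=\sigma_0^2/n$. For each $j$, split the groups into a set of size $p_1$ that contains group $j$ and a set of size $p_2=p-p_1$. Let $nS_j^2$ be the pooled sample variance of the first set, which has $q=p_1(n-1)$ degrees of freedom. Let $\hat\psi_j$ be computed from the second set, by the same rule for every $j$. The multigroup procedure of Yu and Hoff is
\[
C^j=C(F_q,\bar Y_j,S_j,\hat\psi_j),\qquad j=1,\ldots,p.
\]

\begin{proposition}
The intervals $C^1,\ldots,C^p$ satisfy (\ref{eqn:cover}). Suppose further that $\theta_1,\ldots,\theta_p\sim$ i.i.d.\ $N(\mu,\tau^2)$, and let $R^*=\Exp{|C|}$ with $\theta\sim N(\mu,\tau^2)$. Then every procedure satisfying (\ref{eqn:cover}) has expected width at least $R^*$ in each group. If $p_1\rightarrow\infty$, $\hat\psi_j\rightarrow\psi$ in probability and $\Exp{|\hat\mu_j-\mu|}\rightarrow0$ as $p\rightarrow\infty$, then (\ref{eqn:opt}) holds.
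\label{prop:multi}
\end{proposition}

Both estimators suggested by Yu and Hoff meet these conditions when $p_1,p_2\rightarrow\infty$. In the second set of groups, let $\hat\mu_j$ and $B$ be the mean and variance (with divisor $p_2$) of the sample means, and let $nW$ be the pooled sample variance. The moment estimate is $(\hat\mu_j,(B-W)_+,W)$. The maximum likelihood estimate differs only in its last coordinate, which is $\min\{W,(B+(n-1)W)/n\}$. Both are consistent by the law of large numbers, and
\[
\Exp{|\hat\mu_j-\mu|}\leq\sqrt{(\tau^2+\sigma^2)/p_2}.
\]
For these estimators, then, (\ref{eqn:cover}) and (\ref{eqn:opt}) hold with no additional assumption.

\section{A heavy-tailed example}

A FAB interval stretches toward $\hat\mu$, so rare but large errors in $\hat\mu$ can dominate the unconditional risk. The next result shows that the condition in item 3 of Proposition \ref{prop:main} is not an artifact of our method.

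\begin{proposition}
In the setting of Section 3.1, let $\alpha\leq1/2$, let $\hat\psi\rightarrow\psi$ in probability, and suppose that $\hat\tau^2/(2\hat\sigma)\leq K$ for a constant $K>0$. Then
\begin{equation}
|\hat C|\geq\frac{S}{S+K}\,|\hat\mu-Y|,
\label{eqn:lower}
\end{equation}
and $\Exp{|\hat C|}\rightarrow\Exp{|C|}$ if and only if $\Exp{|\hat\mu-\mu|}\rightarrow0$.
\label{prop:sharp}
\end{proposition}

For example, take $\hat\psi=(\mu+V/q,\tau^2,\sigma^2)$, where $V$ is a standard Cauchy variable independent of everything else. Then $\hat\psi\rightarrow\psi$ on every sample path, so all of the hypotheses of Yu and Hoff hold, and $\ExpY{|\hat C|}$ converges almost surely to the oracle risk. However, (\ref{eqn:lower}) shows that $\Exp{|\hat C|}=\infty$ for every $q$.

\section{Discussion}

The endpoint equations of \citet{yu16} are equivalent to $H(x)=\alpha$ and $H(x)=1$, and their proof, like ours, ends with dominated convergence. The difference lies in what is shown to converge. Working with the roots requires knowing that they exist, that they are jointly continuous in the parameters, and that they converge locally uniformly as $q$ grows. This last step is what calls for monotonicity in $q$ and Dini's theorem. Working with $H(x)$ at a fixed $x$ requires none of these facts. The case analysis behind the width bound also disappears, as it reduces to the observation that $(1-\alpha/2)+\alpha/2=1$ and $\alpha/2+\alpha/2=\alpha$.

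The proof of Proposition \ref{prop:main} uses the $w$-function only through (W1) and (W2). In particular, it does not need continuity in $x$, and so the boundary case $\tau^2=0$ and all levels $\alpha\in(0,1)$ are covered without separate treatment. We have not addressed the heteroscedastic procedure of Yu and Hoff, whose asymptotic optimality they state as a conjecture.

\appendix

\section*{Appendix: Proofs}

The first two proofs make up the whole proof of the main result.

\begin{proof}[Proof of Lemma \ref{lem:level}]
Subtracting $y$, dividing by $s$ and applying $F$ turns the condition in (\ref{eqn:fab}) into
\[
\alpha-\alpha w_\psi(x)<F\bigl((x-y)/s\bigr)<1-\alpha w_\psi(x),
\]
which is (\ref{eqn:level}). By (W1), $H$ is strictly increasing, so this set is an interval. Again by (W1), to the right of $J$ we have $H>(1-\alpha/2)+\alpha/2=1$, and to the left of $J$ we have $H<\alpha/2+\alpha/2=\alpha$.
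\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Write $t=F_q^{-1}(1-\alpha/2)$ and $z=z_{1-\alpha/2}$. By Lemma \ref{lem:level}, $\hat C$ and $C$ are the intervals on which
\[
\hat H(x)=F_q\Bigl(\frac{x-Y}{S}\Bigr)+\alpha w_{\hat\psi}(x)
\qquad\text{and}\qquad
H(x)=\Phi\Bigl(\frac{x-Y}{\sigma}\Bigr)+\alpha w_\psi(x)
\]
take values in $(\alpha,1)$. They lie in the convex hulls $\hat J$ of $\{\hat\mu,Y\pm St\}$ and $J$ of $\{\mu,Y\pm\sigma z\}$, respectively.

\emph{Coverage.} Given $\theta$ and $\hat\psi$, we have $(\theta-Y)/S\sim t_q$. Thus $\hat H(\theta)$ is uniform on $(c,1+c)$, where $c=\alpha w_{\hat\psi}(\theta)\in[0,\alpha]$. This range contains $(\alpha,1)$, so $\theta\in\hat C$ with probability $1-\alpha$. This proves item 1.

\emph{Expected width.} Moving one point by a distance $d$ adds at most $d$ to a convex hull on the line, so $|\hat J\setminus J|\leq|\hat\mu-\mu|+2|St-\sigma z|$. Splitting $|\hat C|-|C|=\int(1_{\hat C}-1_C)\,dx$ into the parts outside and inside $J$, and averaging over $Y$, gives
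\begin{equation}
\bigl|\,\ExpY{|\hat C|}-\Exp{|C|}\,\bigr|\leq|\hat\mu-\mu|+2|St-\sigma z|+\rho_q,
\qquad
\rho_q=\mathrm{E}_Y\int_J|1_{\hat C}(x)-1_C(x)|\,dx.
\label{eqn:key}
\end{equation}
Both $\Exp{|C|}$ and $\rho_q$ are at most the constant $\Exp{|J|}\leq\Exp{|Y-\mu|}+2\sigma z<\infty$.

We use two standard limits. First, $S\rightarrow\sigma$ almost surely and in mean, because $\Exp{(S/\sigma-1)^4}\leq\Exp{(S^2/\sigma^2-1)^4}=12(q+4)/q^3$ is summable. Second, $F_q(u_q)\rightarrow\Phi(u)$ whenever $u_q\rightarrow u$, by Slutsky's theorem, and hence $t\rightarrow z$. So the middle term in (\ref{eqn:key}) tends to zero almost surely and in mean.

Now fix a sample path on which $(S,\hat\psi)\rightarrow(\sigma,\psi)$. For each value of $Y$ and each $x\neq\mu$, we have $\hat H(x)\rightarrow H(x)$ by (W2). Therefore $1_{\hat C}(x)=1_C(x)$ for all large $q$, unless $x=\mu$ or $H(x)\in\{\alpha,1\}$. Since $H$ is strictly increasing, there are at most three such $x$. Dominated convergence in $(x,Y)$, with dominating function $1_J(x)$, gives $\rho_q\rightarrow0$, and item 2 follows from (\ref{eqn:key}). As $\rho_q$ is bounded by a constant, $\Exp{\rho_q}\rightarrow0$ as well, and taking expectations in (\ref{eqn:key}) gives item 3.

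If $\hat\psi\rightarrow\psi$ only in probability, every subsequence has a further subsequence along which the convergence is almost sure. Applying the above along these gives the last assertion.
\end{proof}

The remaining proofs concern the benchmark, the multigroup application and the example. The first of them is Pratt's argument, which combines the Neyman--Pearson inequality with the expected width identity of \citet{ghosh61} and \citet{pratt61}. The symmetry of the likelihood ratio is used in the same way by \citet{hoffp}.

\begin{proof}[Proof of Proposition \ref{prop:oracle}]
Fix $x\neq\mu$ and put $w=w_\psi(x)$. Let $f$ and $m$ be the $N(x,\sigma^2)$ and $N(\mu,\sigma^2+\tau^2)$ densities, the latter being the marginal density of $Y$. We have $x\in C$ exactly when $Y$ lies in
\[
A=(x+\sigma z_{\alpha w},\ x-\sigma z_{\alpha(1-w)}),
\]
and $\int_Af=1-\alpha$. If $\tau^2>0$, the midpoint of $A$ is $x+\sigma g(w)/2=x+\sigma^2(x-\mu)/\tau^2$, which is the vertex of the convex parabola $\log(m/f)$. If $\tau^2=0$, then $\log(m/f)$ is linear and $A$ is a half-line pointing in the direction in which it decreases. In both cases $A=\{m<kf\}$ for some $k>0$.

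Let $a(y)=\Pr(x\in D(y,U))$, so that $\int af\geq1-\alpha$. Since $(a-1_A)(m-kf)\geq0$ everywhere,
\[
\Pr(x\in D)-\Pr(x\in C)=\int(a-1_A)\,m\ \geq\ k\int(a-1_A)\,f\ \geq\ 0.
\]
Integrating over $x$ and using Tonelli's theorem gives $\Exp{|D|}\geq\Exp{|C|}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:multi}]
The mean of a normal sample is independent of its residuals. So given $\bs\theta$, the statistics $\bar Y_j$, $S_j^2$ and $\hat\psi_j$ are independent, with $qS_j^2/\sigma^2\sim\chi^2_q$. Item 1 of Proposition \ref{prop:main} then gives (\ref{eqn:cover}).

Under the hierarchical model, let $U$ consist of the residuals of group $j$ and all data from the other groups. Then $U$ is independent of $(\theta_j,\bar Y_j)$, and $(\bar Y_j,U)$ determines the full dataset. Averaging (\ref{eqn:cover}) over the other means shows that any competing procedure has coverage $1-\alpha$ at each value of $\theta_j$, so Proposition \ref{prop:oracle} gives the lower bound.

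Finally, $(\theta_j,\bar Y_j)$, $S_j^2$ and $\hat\psi_j$ are independent, and their joint law is the same for all $j$. The average in (\ref{eqn:opt}) therefore equals $\Exp{|C^1|}$. By item 3 of Proposition \ref{prop:main}, this tends to $R^*$ along any sequence of values of $p$ for which $q$ is strictly increasing, which suffices because $q\rightarrow\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
By reflection it is enough to prove (\ref{eqn:lower}) when $\hat\mu>Y$. Let $0<u<(\hat\mu-Y)/(S+K)$, and put $x=Y+Su$ and $w=w_{\hat\psi}(x)$. Then $x-\hat\mu<-Ku$. Since $\alpha\leq1/2$,
\[
\Phi^{-1}(\alpha w)\leq g(w)\leq(x-\hat\mu)/K<-u,
\]
where the first two terms are $-\infty$ if $\hat\tau^2=0$. Thus $\alpha w<1-\Phi(u)$. For any constant $v\geq0$ we have $F_q(v)=\Exp{\Phi(vS/\sigma)}\leq\Phi(v)$, by concavity of $\Phi$ on $[0,\infty)$ and the bound $\Exp{S}\leq\sigma$. Hence
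\[
\alpha\leq1/2<F_q(u)+\alpha w<1,
\]
and $x\in\hat C$ by (\ref{eqn:level}). Letting $u$ vary proves (\ref{eqn:lower}).

Sufficiency of $\Exp{|\hat\mu-\mu|}\rightarrow0$ is item 3 of Proposition \ref{prop:main}. For necessity, let $r_q=\ExpY{|\hat C|}$ and $r=\Exp{|C|}$, and suppose that $\Exp{r_q}\rightarrow r$. As $r_q\geq0$ and $r_q\rightarrow r$ in probability,
\[
\Exp{|r_q-r|}=\Exp{r_q-r}+2\,\Exp{(r-r_q)_+}\rightarrow0.
\]
The event $G=\{|\hat\mu-\mu|>1\}$ has probability tending to zero, so $\Exp{r_q1_G}\rightarrow0$. By (\ref{eqn:lower}), Jensen's inequality and independence,
\[
\Exp{r_q1_G}\geq\Exp{S/(S+K)}\ \Exp{|\hat\mu-\Exp{Y}|\,1_G}.
\]
The first factor on the right tends to $\sigma/(\sigma+K)>0$, so the second tends to zero, and therefore so does $\Exp{|\hat\mu-\mu|\,1_G}$. The expectation over the complement of $G$ tends to zero by bounded convergence.
\end{proof}

\begin{thebibliography}{9}

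\bibitem[Cortinovis and Caron(2024)]{cortinovis24}
Cortinovis, S. and F. Caron (2024).
Bayes-assisted confidence regions: focal point estimator and bounded-influence priors.
arXiv:2410.20169.

\bibitem[Ghosh(1961)]{ghosh61}
Ghosh, J. K. (1961).
On the relation among shortest confidence intervals of different types.
\emph{Calcutta Statistical Association Bulletin} 10, 147--152.

\bibitem[Hoff(2019)]{hoffp}
Hoff, P. D. (2019).
Smaller $p$-values via indirect information.
arXiv:1907.12589.

\bibitem[Hoff and Yu(2019)]{hoff19}
Hoff, P. D. and C. Yu (2019).
Exact adaptive confidence intervals for linear regression coefficients.
\emph{Electronic Journal of Statistics} 13, 94--119. arXiv:1705.08331.

\bibitem[Pratt(1961)]{pratt61}
Pratt, J. W. (1961).
Length of confidence intervals.
\emph{Journal of the American Statistical Association} 56, 549--567.

\bibitem[Pratt(1963)]{pratt63}
Pratt, J. W. (1963).
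Shorter confidence intervals for the mean of a normal distribution with known variance.
\emph{Annals of Mathematical Statistics} 34, 574--586.

\bibitem[Puza and O'Neill(2006)]{puza06}
Puza, B. and T. O'Neill (2006).
Interval estimation via tail functions.
\emph{Canadian Journal of Statistics} 34, 299--310.

\bibitem[Woody et~al.(2018)]{woody18}
Woody, S., O. H. M. Padilla and J. G. Scott (2018).
Optimal post-selection inference for sparse signals: a nonparametric empirical-Bayes approach.
arXiv:1810.11042.

\bibitem[Yu and Hoff(2016)]{yu16}
Yu, C. and P. D. Hoff (2016).
Adaptive multigroup confidence intervals with constant coverage.
arXiv:1612.08287. Published in \emph{Biometrika} 105 (2018), 319--335.
All remarks here on the statement and proof refer to the preprint.

\end{thebibliography}

\end{document}
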